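# Spurious Sources in Phase Space: Making Any N−1 of N Components Independent

Claude

*Autonomous unpublished manuscript*

**Abstract—** Independence of the outputs is too weak a criterion for nonlinear blind source separation (BSS), because Darmois' construction achieves it for every signal. Levin proposed requiring independence of the $N$ pairs $(y_i,\dot y_i)$ formed by each output and its velocity. This paper asks how many of the pairs must be examined together before the velocities constrain the solution. The answer is all $N$. Every signal on a cube with smooth, locally Gaussian, centered velocity statistics has bi-Lipschitz coordinates in which any $N-1$ pairs are exactly independent. Such coordinates exist arbitrarily close to every smooth Darmois solution, whether or not the signal is separable. In the same class of maps, independence of all $N$ pairs determines the sources uniquely. For arbitrary velocity distributions, smooth coordinates make any $N-1$ pairs independent up to an arbitrarily small error, and this error cannot always be removed.

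## I. Introduction

BSS rests on an inference: when the outputs of a demixing device are statistically independent, they are taken to describe separate physical processes. The inference is only as good as the criterion of independence. If every signal can be made to satisfy the criterion, satisfying it reveals nothing.

Let $x(t)$ be a stationary signal with values in $Q=[0,1]^N$, where $N\ge3$. Assume that its probability density function (PDF) $p(x)$ is smooth and positive on $Q$. Darmois' map [3], [4]

$$\Delta[p]_i(x)=\Pr(X_i\le x_i\mid X_1=x_1,\ldots,X_{i-1}=x_{i-1}),\qquad X\sim p, \tag{1}$$

is a smooth diffeomorphism of $Q$ with Jacobian determinant $p$. Its outputs are independent and uniform, and they remain so after any volume-preserving transformation. Thus, independence in state space is a criterion of the empty kind.

Levin [1], [2] strengthened it by requiring that the phase space PDF of the outputs $y=h(x)$ factorize:

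$$\rho_Y(y,\dot y)=\prod_{i=1}^N\rho_i(y_i,\dot y_i). \tag{2}$$

In [1], candidate sources are computed from invariants of the local velocity distribution and are then tested against (2). That test involves $2N$ variables at once. In linear BSS with at most one Gaussian source, it suffices to test the outputs two at a time [5]. Moreover, a device that extracts fewer than $N$ features can test only those features. It is therefore natural to ask how much of (2) is needed.

In this paper, a *coordinate system* is a bi-Lipschitz homeomorphism $h$ of $Q$. Such a map is differentiable almost everywhere, and the signal spends no time in a null set, so $\dot y=Dh(x)\dot x$ at almost all times. Call $h$ *$k$-independent* if every $k$ of the pairs $(y_i,\dot y_i)$ are mutually independent. This imposes equations in $2k$ variables on unknown functions of $N$ variables, which suggests that solutions should become scarce near $k=N/2$. In fact, they remain abundant until $k=N$.

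Call the signal *Maxwellian* if, given $x$, the velocity is a centered Gaussian vector whose covariance $C(x)$ is smooth and positive definite on $Q$. This is the velocity distribution of a classical mechanical system in thermal equilibrium, with or without interactions [2, Sec. 3]. Three statements are proved.

**Theorem A.** *Let the signal be Maxwellian. Let $h_0$ be any smooth diffeomorphism of $Q$ such that every $N-1$ components of $h_0(x)$ are independent and uniform. There are a constant $L$ and a PDF $q$, which is a mixture of two centered Gaussians, with the following property. For every $\epsilon>0$, there is an $L$-bi-Lipschitz coordinate system $h$ with $\sup|h-h_0|<\epsilon$ such that, for each $j$, the pairs $(y_i,\dot y_i)$ with $i\ne j$ have exactly the joint PDF*

$$\prod_{i\ne j}q(\dot y_i),\qquad 0\le y_i\le1. \tag{3}$$

*Furthermore, $\rho_Y$ is an $L^1$ limit of the signal's PDFs in smooth $L$-bi-Lipschitz coordinate systems.*

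**Theorem B.** *If a Maxwellian signal has an $N$-independent coordinate system, the metric $C^{-1}$ is flat, and that system is unique up to permutations and component-wise transformations.*

**Theorem C.** *Let the signal have any phase space PDF. For every $\epsilon>0$, there are a PDF $q$ and a smooth diffeomorphism of $Q$ for which every $N-1$ pairs have a joint PDF within $\epsilon$ of (3) in $L^1$.*

Theorem A is the main result. The map (1) is always an admissible $h_0$. Independence of the states survives uniform limits, so the independence hypothesis on $h_0$ is necessary. Theorem B adapts the geometric argument of [2] to bi-Lipschitz maps, and it shows that $N-1$ is the exact threshold in that class.

These results differ from the constructions of spurious sources in [3], [4], which control only the state distribution. The identifiability theorems that use temporal structure [2], [6], [7] assume joint independence of all outputs. To our knowledge, the intermediate cases have not been studied.

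The proof uses convex integration, in the form developed by Gromov [8] and by Müller and Šverák [9]. Its rank-one constructions are related to twinning in crystals [10], [11], and its auxiliary fields follow the idea of a subsolution in [12]. Those works solve pointwise conditions on a map. The additional task here is to prescribe exactly the joint distribution of the Jacobian's column lengths along almost every coordinate line, in all $N$ directions at once.

The next section proves Theorems A and B. Section III gives three examples, one of which shows that the Maxwellian hypothesis cannot be dropped from Theorem A. Section IV discusses the consequences, and the appendix proves Theorem C.

## II. Method

The construction seeks coordinates in which the local velocity covariance is diagonal and each diagonal entry takes only two values. Independence then reduces to finitely many conditions on integrals along coordinate lines. These conditions are first imposed on auxiliary fields, which record the averages that future oscillations of the map must produce. Oscillations are then added in directions oblique to all the axes, so that every coordinate line averages over them. The small remaining errors are removed exactly at each stage.

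By applying (1), we may assume that $p=1$. By reflecting one output, we may assume that $h_0$ preserves orientation. We work with the mixing function $f=h^{-1}$. Put

$$M=C^{-1/2},\qquad \kappa=1/\det M,\qquad F(y)=M(f(y))\,Df(y).$$

Then $y$ has the PDF $J=\det Df=\kappa(f)\det F$, and

$$\dot y=F(y)^{-1}Z, \tag{4}$$

where $Z$ is a standard Gaussian vector independent of $y$.

A *frame with lengths $\ell$* is a matrix $R\operatorname{diag}(\ell_1,\ldots,\ell_N)$ with $R\in SO(N)$ and all $\ell_i>0$. Let $\mathcal S$ be the family of nonempty proper subsets of $\{1,\ldots,N\}$, and write

$$\ell_S=\prod_{i\in S}\ell_i,\qquad m(\ell)=(\ell_S)_{S\in\mathcal S}.$$

Let $E_j$ denote integration over $0\le y_j\le1$. We will find constants $0<a<b$ and $\sigma$, and a map $f$, such that $F$ is almost everywhere a frame with lengths in $\{a,b\}$ and the fields $w_S=\kappa(f)\ell_S$ satisfy

$$E_jJ=1,\qquad E_jw_S=\sigma^{N-|S|}\qquad(1\le j\le N,\ S\in\mathcal S). \tag{5}$$

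The first step is algebraic. A *tree* is a finite binary tree of matrices in which each parent equals $\lambda A+(1-\lambda)B$, where $A$ and $B$ are its children, $0<\lambda<1$, and $\operatorname{rank}(A-B)\le1$. The case $A=B$ is allowed. The coefficients define a probability distribution on the leaves, whose mean is the root. The determinant is affine along rank-one segments, so its mean over the leaves is the determinant of the root. Three kinds of trees are needed.

*Straightening.* Let $\det F>0$ and $G=F^TF$. Write $Ge_1=G_{11}e_1+\gamma d$, where $\gamma\ge0$ and $d$ is a unit vector orthogonal to $e_1$. Define

$$s^2=\frac{e_1^TG^{-1}e_1}{d^TG^{-1}d},\qquad n=e_1-sd,\qquad u=F^{-T}(e_1+sd),$$

with $s>0$, and let $F_t=F+t\,un^T$. Since $n^TF^{-1}u=0$, we have $\det F_t=\det F$. Also,

$$F_t^TF_te_1=(G_{11}+2t+t^2|u|^2)\,e_1+(\gamma-st^2|u|^2)\,d .$$

Split $F$ equally between the two matrices $F_t$ with $st^2|u|^2=\gamma$. In each of them, the first column is orthogonal to all the others. Repeat the operation on the remaining columns, within the hyperplane that they span.

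The result is a tree whose leaves are frames with the same determinant as $F$. Each displacement has size $|n|\sqrt{\gamma/s}$. Therefore, the leaves are bounded when $F$ ranges over a compact set of matrices with positive determinant. If $F$ tends to a frame, all the leaves tend to that frame.

*Stretching.* Rescaling one column of a frame is a rank-one change. Treating the columns in turn, we can replace the lengths $\ell_i$ by independent two-valued positive random variables with means $\ell_i$. This preserves the mean of $m(\ell)$.

*Twinning.* Fix $i\ne j$ and $\tau>0$. Split the identity matrix equally into $I\pm\tau e_je_i^T$, and straighten both matrices within the $(i,j)$-plane. By convexity of the norm, the mean length $\alpha$ of column $i$ is at least $\sqrt{1+\tau^2}$. The columns other than $i$ and $j$ are unchanged.

Multiplying this tree by $R$ on the left and by $\operatorname{diag}(\ell)$ on the right transfers it to any frame. It multiplies the mean of each $\ell_S$ by a factor $\alpha_S$ that does not depend on the frame, and

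$$\alpha_S=\alpha\ge\sqrt{1+\tau^2}\qquad\text{if } i\in S,\ j\notin S. \tag{6}$$

Its leaves tend to its root as $\tau\to0$.

Next, fix $0<a<b$. Let $H(F)$ be the set of means of $m(\ell)$ over all trees with root $F$ whose leaves are frames with lengths in the open interval $(a,b)$. Define

$$\mathcal U=\{(F,m):m\in\operatorname{int}H(F)\},$$

$$\mathcal K=\{(R\operatorname{diag}(\ell),\,m(\ell)):R\in SO(N),\ \ell\in\{a,b\}^N\}.$$

Trees of pairs $(F,m)$ are defined as before, with the rank condition applied only to the matrix. The *segments* of such a tree are those joining the two children of a parent.

**Lemma 1.**

1. *$\mathcal U$ is open and bounded, and $\det F>a^N$ on $\mathcal U$.*
2. *For every $\eta>0$, each point of $\mathcal U$ is the root of a tree whose segments lie in $\mathcal U$ and whose leaves are within $\eta$ of $\mathcal K$.*
3. *Let $f_0=h_0^{-1}$ and $F_0=M(f_0)Df_0$. The constants $\sigma,a,b$ can be chosen so that $\big(F_0,\ (\sigma^{N-|S|}/\kappa(f_0))_S\big)\in\mathcal U$ throughout $Q$.*

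*Proof.* Joining two trees at a common parent gives

$$\lambda H(A)+(1-\lambda)H(B)\subset H(\lambda A+(1-\lambda)B) \tag{7}$$

whenever $\operatorname{rank}(A-B)\le1$. In particular, $H(F)$ is convex.

1) The bounds follow by averaging over leaves. Let $m\in H(F)$, and let $F'$ be close to $F$. Add $F'-F$ to every node of a tree that produces $m$, and straighten the leaves. This gives a point of $H(F')$ close to $m$. Now let $(F,m)\in\mathcal U$. Apply this observation to the vertices of a simplex in $H(F)$ that has $m$ in its interior. By convexity, a neighborhood of $(F,m)$ lies in $\mathcal U$.

2) We first show that $H(F)$ has nonempty interior when $F$ is a frame with lengths $\ell\in(a,b)^N$. Stretch to the corners of a small box around $\ell$, and twin just one corner $\ell'$, using a small $\tau$. The mean moves away from $m(\ell)$ by a positive multiple of $((\alpha_S-1)\ell'_S)_S$.

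Suppose that a vector $c$ is orthogonal to all these displacements. Then the polynomial $\sum_Sc_S(\alpha_S-1)\ell'_S$ vanishes at every corner of the box. It is affine in each variable, so its coefficients vanish. By (6), $c_S=0$ whenever $i\in S$ and $j\notin S$. Since $i$ and $j$ are arbitrary, $c=0$. Hence the convex set $H(F)$ has interior points, and it has them arbitrarily close to $m(\ell)$.

For a general $F$, let $H^\eta(F)$ consist of those $m$ for which $(F,m)$ is the root of a tree with leaves in $\mathcal U$ and within $\eta$ of $\mathcal K$. By (7), all segments of such a tree lie in $\mathcal U$. The set $H^\eta(F)$ is convex.

It is also dense in $H(F)$. Indeed, take a tree producing a point of $H(F)$, and stretch its leaves until every length is just inside $(a,b)$. This does not change the mean of $m(\ell)$. To each new leaf $F'$, with lengths $\ell'$, attach an interior point of $H(F')$ close to $m(\ell')$, and average back to the root. A convex dense subset of a finite-dimensional convex set contains that set's interior. This proves the claim.

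3) Let $H_\infty(F)$ be the union of the sets $H(F)$ over all $a,b$. It is convex. Consider a frame with lengths $\ell$, and fix $S\in\mathcal S$. Stretch each length by the factor $1/\theta$ with probability $\theta/(1+\theta)$, and by the factor $\theta$ otherwise, where $0<\theta<1$. The leaf whose lengthened columns are exactly those in $S$ contributes

$$(1+\theta)^{-N}\,\theta^{|S\setminus T|+|T\setminus S|}\,\ell_T$$

to the mean of the coordinate indexed by $T$. Twin this leaf alone, with $i\in S$ and $j\notin S$. As $\theta\to0$, coordinate $S$ of the mean increases by $(\alpha-1)\ell_S$, while the changes in all other coordinates tend to zero. By (6), $\alpha$ can be arbitrarily large. Thus, for a frame, the closure of $H_\infty$ contains $m(\ell)+[0,\infty)^{\mathcal S}$.

Straightening $F_0(y)$ gives a point $\bar m(y)\in H_\infty(F_0(y))$ that is bounded uniformly in $y$. Applying the preceding result at the leaves shows that every vector exceeding $\bar m(y)$ in all coordinates is interior to $H_\infty(F_0(y))$. For large $\sigma$, this includes $(\sigma^{N-|S|}/\kappa(f_0(y)))_S$, for all $y$.

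A surrounding simplex involves finitely many trees, so for each $y$ the pair lies in $\mathcal U$ for some $a,b$. The sets $\mathcal U$ are open and increase with the interval $(a,b)$. Compactness of $Q$ therefore gives one choice that works for all $y$. ∎

Fix these constants. A *subsolution* is a smooth orientation-preserving diffeomorphism $f$ of $Q$, together with smooth fields $w=(w_S)$, such that (5) holds and

$$z(y):=\big(M(f)Df,\ w/\kappa(f)\big)\in\mathcal U\qquad\text{for all }y\in Q .$$

The next lemma carries out one splitting of a tree while keeping (5) exact.

**Lemma 2.** *Let $[z^-,z^+]\subset\mathcal U$ be a segment whose end matrices differ by rank at most one. Let $z^0=\lambda z^++(1-\lambda)z^-$ with $0<\lambda<1$, and let $\eta>0$. There is $\delta>0$ with the following property. If a subsolution satisfies $|z-z^0|<\delta$ on an open set $B\subset\operatorname{int}Q$, there is another subsolution $(\tilde f,\tilde w)$ such that:*

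- *$\sup_Q|\tilde f-f|$ and $\sup_{Q\setminus B}|\tilde z-z|$ are as small as desired;*
- *$|\tilde z-z^\pm|<\eta$ on disjoint open sets $B^\pm\subset B$, whose volumes are as close as desired to $\lambda|B|$ and $(1-\lambda)|B|$, respectively.*

*Proof.* Choose $\delta<\eta/4$ so that the closed $4\delta$-neighborhood of the segment lies in $\mathcal U$. Write $z^+-z^-=(un_0^T,e)$.

Fill almost all of $B$ with finitely many small disjoint open cubes. Choose a vector $n$ close to $n_0$ **with no zero component**, and a vector $U$ that is constant on each cube, so that $|M(f)Un^T-un_0^T|<\delta$ on the cubes. Let $0\le\chi\le1$ be smooth, compactly supported in the cubes, and equal to one on almost all of their volume.

Let $\phi$ be smooth and 1-periodic, with mean zero and $-\lambda\le\phi'\le1-\lambda$. Choose it so that $\phi'=1-\lambda$ and $\phi'=-\lambda$ on intervals whose lengths are nearly $\lambda$ and $1-\lambda$, respectively. For a large frequency $\nu$, set

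$$\psi_\nu=\nu^{-1}\chi\,\phi(\nu n\cdot y),\qquad f_\nu=f+\psi_\nu U,\qquad w_\nu=w+\kappa(f)\,\chi\,\phi'(\nu n\cdot y)\,e .$$

For large $\nu$, the map $f_\nu$ takes values in $Q$. Off the support of $\chi$, the corresponding field $z_\nu$ equals $z$. On that support, it is within $2\delta+O(1/\nu)$ of the point $z^0+\chi\phi'\,(z^+-z^-)$ of the segment. Hence $z_\nu$ stays in a fixed compact subset of $\mathcal U$, and $J_\nu=\det Df_\nu$ has a positive lower bound independent of $\nu$. Since $f_\nu=f$ near the boundary, $f_\nu$ has degree one. With a positive Jacobian, it is therefore a diffeomorphism of $Q$.

Take $B^+$ and $B^-$ to be the interiors of the sets where $\chi=1$ and $\phi'$ equals $1-\lambda$ and $-\lambda$, respectively. They have the required volumes for large $\nu$.

It remains to restore (5). Call a family of functions *negligible* if each of its $C^r$ norms decays faster than every power of $\nu$. Because $Df_\nu-Df=U\nabla\psi_\nu^T$ has rank at most one,

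$$J_\nu-J=\nabla\psi_\nu^T\operatorname{adj}(Df)\,U .$$

Thus, both $J_\nu-J$ and $w_\nu-w$ are sums of terms $A(y)P(\nu n\cdot y)$, some multiplied by $\nu^{-1}$. Here $A$ is smooth with compact support in the interior of $Q$, and $P$ is smooth and periodic with mean zero. Since $n_j\ne0$, repeated integration by parts in $y_j$ shows that $E_j(J_\nu-J)$ and $E_j(w_\nu-w)$ are negligible for every $j$.

Let $\Pi=\prod_j(1-E_j)$, and put

$$\tilde J=J+\Pi(J_\nu-J),\qquad \tilde w=w+\Pi(w_\nu-w).$$

Since $E_j\Pi=0$, these fields satisfy (5) exactly. Every term in the expansion of $1-\Pi$ contains some $E_j$, so $\tilde J-J_\nu$ and $\tilde w-w_\nu$ are negligible. In particular, $\tilde J$ is a positive PDF for large $\nu$. Using (1), define

$$\tilde f=f_\nu\circ\Delta[J_\nu]^{-1}\circ\Delta[\tilde J].$$

The map $f_\nu\circ\Delta[J_\nu]^{-1}$ has Jacobian determinant one, so $\det D\tilde f=\tilde J$.

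The components of (1) are quotients of partial integrals of the PDF, and here the denominators are bounded below. It follows that $\Delta[\tilde J]-\Delta[J_\nu]$ is negligible, and that the $C^2$ norm of $f_\nu\circ\Delta[J_\nu]^{-1}$ grows at most polynomially in $\nu$. Consequently, $\tilde f-f_\nu\to0$ in $C^1$, and $\tilde z-z_\nu\to0$ uniformly. For large $\nu$, the pair $(\tilde f,\tilde w)$ is the required subsolution. ∎

**Lemma 3.** *Given a subsolution and $\eta>0$, there is a subsolution with $\sup|\tilde f-f|<\eta$ and $\int_Q\operatorname{dist}(\tilde z,\mathcal K)\,dy<\eta$.*

*Proof.* For $z^0\in\mathcal U$, take a tree from Lemma 1 with leaves within $\eta/4$ of $\mathcal K$. Give each leaf the tolerance $\eta/4$. Working toward the root, give each parent the tolerance $\delta$ supplied by Lemma 2 when the required accuracy is half the smaller tolerance of its children.

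Suppose that $z$ is within the root's tolerance of $z^0$ on an open set $B$. Apply Lemma 2 at the root, then on $B^+$ and $B^-$, and so on down the tree. There are finitely many applications, and each disturbs the other regions as little as desired. At the end, $\operatorname{dist}(\tilde z,\mathcal K)<\eta/2$ on all but an arbitrarily small part of $B$.

By compactness of $z(Q)$, every open cube of a sufficiently fine grid is such a set $B$ for some $z^0$, with half the tolerance to spare. Treat these cubes one after another. Because $\mathcal U$ is bounded, the exceptional parts contribute arbitrarily little to the integral. ∎

The spurious sources can now be constructed as follows:

1. Choose $\sigma,a,b$ by Lemma 1.
2. Start from $f_0=h_0^{-1}$ and the constant fields $w_S=\sigma^{N-|S|}$. This is a subsolution, because the hypothesis on $h_0$ says that $E_j\det Df_0=1$.
3. Given the subsolution at stage $r$, choose a grid on $Q$ whose mesh $\omega_r\le2^{-r}$ is smaller than the previous meshes. Take it fine enough that $\|Df_r-A_rDf_r\|_{L^1}\le2^{-r}$, where $A_r$ averages over grid cubes.
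4. Apply Lemma 3 with $\eta=2^{-r-1}\min(\epsilon',\omega_r)$ to obtain stage $r+1$. Here $\epsilon'>0$ is fixed, with $\epsilon'\operatorname{Lip}(h_0)<\epsilon$.
5. Let $f=\lim f_r$. Then $h=f^{-1}$ has all the properties in Theorem A.

To verify step 5, note that Lemma 1 bounds $Df_r$ and its inverse by a constant $L$ that depends on neither $r$ nor $\epsilon$. Since $Q$ is convex, all the maps $f_r$ are $L$-bi-Lipschitz maps of $Q$ onto itself, and so is their uniform limit. Also, $\sup|f-f_0|\le\epsilon'$, which gives $\sup|h-h_0|<\epsilon$.

The derivatives converge by an argument from [9]. Step 4 gives $\sup|f-f_r|\le2^{-r}\omega_r$, so the divergence theorem gives $A_r(Df-Df_r)=O(2^{-r})$. Furthermore, $A_rDf\to Df$ in $L^1$. Together with step 3, these facts show that $Df_r\to Df$ in $L^1$.

Pass to a subsequence along which $Df_r\to Df$ and $\operatorname{dist}(z_r,\mathcal K)\to0$ almost everywhere. The set $\mathcal K$ is compact, and each of its points is determined by its matrix. Hence $F$ is almost everywhere a frame $R\operatorname{diag}(\ell)$ with $\ell\in\{a,b\}^N$, and the auxiliary fields converge boundedly to $w_S=\kappa(f)\ell_S$. Therefore, (5) holds almost everywhere in the limit. By (4), the phase space PDFs also converge almost everywhere, and Scheffé's lemma gives their convergence in $L^1$.

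Now fix $j$, and let $y'$ be $y$ with its $j$th component omitted. The equation $E_jJ=1$ says that $y'$ is uniform. For a nonempty set $T$ not containing $j$, we have $J/\ell_T=w_{T^c}$. Thus, (5) gives

$$\mathbb E\Big[\prod_{i\in T}\ell_i^{-1}\ \Big|\ y'\Big]=E_jw_{T^c}=\sigma^{|T|}. \tag{8}$$

The joint distribution of two-valued variables is determined by these product moments. Consequently, the lengths $\ell_i$ with $i\ne j$ are independent of one another and of $y'$. Each equals $a$ with the probability $\beta$ defined by $\beta/a+(1-\beta)/b=\sigma$.

Finally, (4) reads $\dot y_i=(R^TZ)_i/\ell_i$, and $R^TZ$ is a standard Gaussian vector independent of $y$. This proves (3), with

$$q=\beta\,\mathcal N(0,a^{-2})+(1-\beta)\,\mathcal N(0,b^{-2}),$$

and completes the proof of Theorem A.

It remains to consider the case in which all $N$ pairs are independent. The conditional covariance of $\dot y$ given $y$ is then

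$$Dh\,C\,Dh^T=\operatorname{diag}\big(c_1(y_1),\ldots,c_N(y_N)\big)$$

almost everywhere, with each $c_i$ bounded above and away from zero. The variables $s_i=\int_0^{y_i}c_i^{-1/2}$ define a bi-Lipschitz map $s$ of $Q$ onto a bounded box, and $Ds\,C\,Ds^T=I$ almost everywhere.

Give the interior of $Q$ the metric $C^{-1}$, and give the open box the Euclidean metric. A Lipschitz map whose derivative has norm at most one almost everywhere does not increase Riemannian distances. Applying this to $s$ and to $s^{-1}$ shows that $s$ preserves distances. A distance-preserving bijection between connected Riemannian manifolds is a smooth isometry [13], so $C^{-1}$ is flat.

Two such maps differ by a rigid motion between bounded boxes. This motion takes faces to faces, so it is a signed permutation followed by a translation. This proves Theorem B.

## III. Analytic Examples: Three Signals with Uniformly Distributed States

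In each example, $N=3$ and $p=1$, so the condition in Theorem A is pairwise independence in phase space.

First, let $C=I$. This describes three non-interacting particles on an interval, and the measured coordinates are the true sources. Let $h_0$ rotate each sphere around the center of $Q$ about a fixed axis. Take the angle to be a smooth function of the radius that equals $45^\circ$ up to radius $0.4$ and vanishes beyond radius $0.45$. This map preserves volume. Theorem A gives pairwise independent coordinates that are as close as desired to a $45^\circ$ mixture of the sources throughout the central ball. Thus, the pairwise criterion of linear BSS [5] has no counterpart for (2), even when the signal is separable.

Second, let $C=e^{-2x_1}I$, so that the position of one particle sets the speed of all three. The metric $C^{-1}$ has scalar curvature $-2e^{-2x_1}$. By Theorem B, no coordinate system satisfies (2). Nevertheless, Theorem A gives three outputs that determine the state and pass every pairwise test on states and velocities exactly.

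Third, let $\dot x=\Theta Z$, where $x$, the standard Gaussian vector $Z$, and the positive scalar $\Theta$ are independent. Suppose that $\mathbb E\Theta^2<\infty$ and $\mathbb E\Theta^4=\infty$, as for a multivariate Student distribution with three degrees of freedom. In any coordinate system, $\mathbb E\dot y_1^2$ and $\mathbb E\dot y_2^2$ are finite. However, the gradients are nonzero almost everywhere, so

$$\mathbb E[\dot y_1^2\dot y_2^2]=\mathbb E\Theta^4\cdot\mathbb E\big[(\nabla y_1\cdot Z)^2(\nabla y_2\cdot Z)^2\big]=\infty .$$

Therefore, no coordinate system is even 2-independent. The same argument works for every $N$, so the error in Theorem C cannot be set to zero.

## IV. Discussion

Within the bi-Lipschitz class, the strength of (2) depends on imposing it on all components together. For Maxwellian signals, imposing it on every proper subset does not exclude a neighborhood of any smooth Darmois solution. In particular, a device that outputs $N-1$ features of an $N$-dimensional state can achieve exact phase space independence when the signal is inseparable. A claim of separation based on (2) therefore depends on knowing that no degree of freedom has been left out.

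Requiring smooth maps with a sufficiently large distortion bound does not restore a usable pairwise test. By the last statement of Theorem A, such maps bring the dependence arbitrarily close to zero in $L^1$. Nor does it help to check that the velocity components are independent at each state, because all $N$ of them are independent there in the coordinates of Section II. What fails is that the local variance of $\dot y_i$ is not a function of $y_i$ alone.

The results have limits. They concern the distribution of $(y,\dot y)$ at one time, and they do not assert independence of entire trajectories. The state space has been taken to be a cube, with statistics that are regular up to its boundary. Finally, the exact solutions constructed here are bi-Lipschitz, and we have not determined whether exact solutions can always be continuously differentiable.

## Appendix: Signals with Arbitrary Velocity Distributions

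This appendix proves Theorem C. It covers, among others, the non-Gaussian signals whose invariants are informative enough for the procedure in [1]. Prescribing a Jacobian outside a set of small measure is in the spirit of Alberti's theorem [14], and the use of signs is Bernstein's classical parity example.

Assume again that $p=1$. Changes of coordinates and passage to marginals do not increase $L^1$ distances. At the cost of an error $\epsilon$, we may therefore assume that the velocity PDF does not depend on $x$ within each cube of a fixed grid, and that it is supported where $e^{-K}\le|\dot x_i|\le e^K$ for all $i$. It suffices to obtain a final error of order $\epsilon$.

Let $g(t)=(e^{\Lambda t}-1)/(e^\Lambda-1)$, which is a diffeomorphism of $[0,1]$. If $t$ is uniform, $\log g'(t)$ is uniform on an interval of length $\Lambda$. Let $q$ be the PDF of $\pm g'(t)$ with an independent fair sign. Consider the random matrix

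$$\Gamma=\operatorname{diag}\big(\varsigma_1g'(t_1),\ldots,\varsigma_Ng'(t_N)\big).$$

Here $t$ is uniform on $Q$, and $\varsigma$ is independent of $t$ and uniform among the sign vectors with product $+1$. Any $N-1$ of these signs are independent and fair. Hence, for every velocity $v$ in the above support, any $N-1$ components of $\Gamma v$ have a PDF within $2NK/\Lambda$ of the product of copies of $q$. Choose $\Lambda$ so that this is less than $\epsilon$.

Next, choose an invertible matrix $W$ such that the entries of each column of $W^{-1}$ are rationally independent. Let $P=W(0,1)^N$. Fill all but a fraction $\epsilon$ of $P$ with equal, disjoint, axis-parallel open cubes, whose number is divisible by $2^{N-1}$. On each cube, apply a rescaled copy of $g$ to every coordinate, followed by the reflections about the cube's center prescribed by $\varsigma$. Use each sign vector equally often.

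Each of these maps is an orientation-preserving diffeomorphism of its cube. The disk theorem [15, Ch. 8] states that two orientation-preserving smooth embeddings of a closed $N$-ball in a connected oriented $N$-manifold without boundary differ by a compactly supported diffeomorphism. We can therefore replace each map by one that is the identity near the boundary of its cube, changing it on only a fraction $\epsilon$ of the volume.

Together, these maps give a compactly supported diffeomorphism $\Phi$ of $P$. For $\xi$ uniform on $P$, the distribution of $D\Phi(\xi)$ is within $O(\epsilon)$ of that of $\Gamma$ in total variation.

Repeat $\Phi$ on all cells of the lattice $W\mathbb Z^N$. Let $h_\nu(x)=\Phi(\nu x)/\nu$ on the rescaled cells contained in $Q$, and let $h_\nu(x)=x$ elsewhere. The cells that meet faces of the fixed grid have total volume $O(1/\nu)$. On the other cells in a grid cube with velocity PDF $\rho_0$, the new phase space PDF is $\Psi(\nu y)(\dot y)$, where

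$$\Psi(\zeta)(\dot y)=(\det A)^2\rho_0(A\dot y),\qquad A=D(\Phi^{-1})(\zeta).$$

The function $\Psi$ is continuous and periodic, with values in $L^1(\mathbb R^N)$. A change of variables shows that its average over $P$ is the PDF of $D\Phi(\xi)V$, where $V$ has PDF $\rho_0$ and is independent of $\xi$.

By the choice of $W$, translation along each coordinate axis is a uniquely ergodic flow on the torus $\mathbb R^N/W\mathbb Z^N$. Averages of $\Psi$ along long axis-parallel segments therefore converge uniformly to its average over $P$. Thus, as $\nu\to\infty$, integration over $y_j$ replaces $\Psi$ by that average within each grid cube. Integrating also over $\dot y_j$ leaves a PDF within $O(\epsilon)$ of (3). One large $\nu$ works for all $j$, which proves Theorem C.
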